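# The m × n transportation problem in strongly polynomial expected time (mn)^{1+o(1)}

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Las Vegas algorithm for the uncapacitated transportation problem with $m$ supply nodes and $n\le m$ demand nodes. It finds exact primal and dual optimal solutions in an expected number of $(mn)^{1+o(1)}$ arithmetic operations, for arbitrary real supplies, demands and costs and for every ratio of $m$ to $n$. Up to the $o(1)$, this is the size of the cost matrix. For dense instances, the best earlier strongly polynomial bounds known to us are $mn^2$ times logarithmic factors. Our bound also holds for minimum cost flow with $n$ nodes and $m\ge n$ arcs of finite capacity.

*Keywords:* Transportation problem; Strongly polynomial algorithm; Randomized algorithm; Sparsification

## 1. Introduction

Let $I$ be a set of $m$ *row nodes* and $J$ a set of $n\le m$ *column nodes*, and put $V:=I\cup J$ and $N:=m+n$. Let $E\subseteq I\times J$ be a set of $k$ arcs. An arc $e$ leads from $e^-$ to $e^+$ and has a real cost $c_e$. We are given positive real supplies $a_i$ and demands $b_j$ with equal sums, and we write $d_i:=-a_i$ and $d_j:=b_j$. The transportation problem (TP) is to minimize $\sum_e c_ex_e$ subject to

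$$x\ge 0,\qquad \sum_{e^+=w}x_e-\sum_{e^-=w}x_e=d_w,\quad w\in V. \tag{1.1}$$

Its dual is to maximize $d\cdot y$ over the *potentials* $y\in\mathbb R^V$ for which every *slack* is nonnegative:

$$s_e(y):=c_e+y_{e^-}-y_{e^+}\ge 0. \tag{1.2}$$

An arc of slack zero is *tight*. We charge unit time for adding or comparing two numbers, for multiplying or dividing a number by an integer of $O(\log m)$ bits, and for drawing such an integer at random.

Orlin's algorithm [15] solves TP in time $O(m\log m\,(k+m\log m))$. Kleinschmidt and Schannath [13] took advantage of unequal sides to obtain $O(m\log m\,(k+n\log n))$. Later bounds for the unbalanced case are $O(mn^2\log^2m)$ [18] and $O(mn^2(\log m+n\log n))$ [6]. For fixed $n$, linear time is possible [19].

Integer data of polynomial magnitude can be handled in almost linear time [5, 8], and so can shortest paths with real lengths [12]. For real supplies, however, the best bound we know even for deciding the feasibility of a dense square problem is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication [11].

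We solve TP with real data in expected time $(mn)^{1+o(1)}$. For complete cost matrices of any shape, this is optimal up to the $o(1)$. It gains a polynomial factor over the above strongly polynomial bounds for TP whenever $n$ and $k/n$ are both at least a fixed power of $m$. The algorithm uses data structures from [7, 14], and we make no claim that it is practical.

The algorithm approximates the optimal potential ever more closely. Each node predicts its optimal value from a few short, randomly chosen walks. In expectation these predictions fail only $m^{o(1)}$ times per node, however many digits the data have. While few predictions fail, most arcs can be replaced by detours through the ends of the walks. We cannot tell in advance how long such a period lasts, so we work in the thinner network and check the result in the denser one. This gives a binary recursion in which the bound on the number of arcs halves at each level.

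Several ingredients have known sources. Rounding reduced costs and appealing to proximity is due to Tardos [17]. The walks combine the least-element lists of Cohen [9] with the random choice of parents used for dynamic spanners [3]. Detours for nodes of high degree occur in approximate distance computations [1].

Section 2 describes the algorithm, and Section 3 proves its correctness and the time bound. Section 4 supplies a subroutine for real supplies and small integer costs.

## 2. The algorithm RTP

We may assume that $m$ exceeds a suitable constant. First we add all missing arcs, with cost $N(1+\max|c_e|)$. An optimal flow then uses a new arc only if TP is infeasible. Call the resulting complete network $G_0$, and call its arcs *original*.

Next we raise every supply by $\tau$ and one demand by $m\tau$. For small $\tau>0$ this ensures

$$d(X):=\sum_{w\in X}d_w\ne0\qquad\text{for }\emptyset\ne X\subsetneq V. \tag{2.1}$$

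The algorithm inspects $d$ only through the signs of integer combinations with polynomially bounded coefficients. It can therefore treat $\tau$ symbolically, while the analysis treats $\tau$ as a sufficiently small real number.

A *network* is any directed multigraph on $V$ with real costs. A *feasible flow* is a solution of (1.1) on its arcs. By (2.1), the support of a feasible flow connects $V$. A potential $y$ is *$\delta$-optimal* if all slacks are at least $-\delta$ and the arcs of slack at most $\delta$ carry a feasible flow. To *add a star* means to join one fixed node to all others in both directions.

**Lemma 1.** *There is a randomized procedure "Smallcost" for strongly connected networks with $M$ arcs, integer costs of magnitude $M^{O(1)}$, and demands satisfying (2.1). It returns an integer potential of magnitude $M^{O(1)}$ in time $M^{1+o(1)}$. If there is no negative cycle, this potential is $0$-optimal with probability at least $1-M^{-4}$.*

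The proof is given in Section 4.

The networks $G$ in our recursion have no arcs entering a row. We *extend* a vector $v\in\mathbb R^J$ to a potential by giving row $i$ the value $\max\{v_{e^+}-c_e\mid e\in G,\ e^-=i\}$. Let $\delta_G(v)$ be the least $\delta\ge0$ for which this extension is $\delta$-optimal.

We compute $\delta_G(v)$ by binary search over the slacks. To test whether a set of arcs carries a feasible flow, give these arcs cost $0$, add a star of cost $1$, and use "Smallcost" to see whether the optimal value is $0$.

```
procedure Refine(G, v);
begin
y := the extension of v;  δ := δ_G(v);  σ := δ/(12N);
give each arc e of G the cost min{⌈s_e(y)/σ⌉ + 1, 25N²};
add a star of cost 25N²;
z := the result of Smallcost on this auxiliary network;
return (y + σz, δ/4);
end;
```

The integer costs are also found by binary search.

We now define the walks. Put $\rho:=\lceil\sqrt{\log m}\,\rceil$, with logarithms to base 2. A *trial* consists of independent, uniformly random orderings $\pi_0,\dots,\pi_{2\rho-1}$ of $V$. We draw $\lceil5n^{1/\rho}\ln N\rceil$ independent trials. A *label* $\alpha$ is a trial together with a number $r\in\{1,\dots,\rho\}$. The number of labels is $\Lambda=m^{o(1)}$.

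An *$\alpha$-walk* from a node $w$ is a walk $w=w_t,w_{t-1},\dots,w_0$ along original arcs, regardless of their directions. Its length is $t=2r-1$ for a row and $t=2r$ for a column, so it ends in a column. We order these walks lexicographically by

$$(\pi_0(w_0),\pi_1(w_1),\dots,\pi_{t-1}(w_{t-1})).$$

A *state* consists of a potential $y$, a precision $\varepsilon>0$, and one $\alpha$-walk from $w$ for each pair $(\alpha,w)$. An original arc is *live* if $s_e(y)\le2\varepsilon$. Each stored walk is meant to be the first one that uses only live arcs.

The end of the stored walk is the *hub* $h_\alpha(w)$. Its *offset* $p_\alpha(w)$ is the total cost of its steps from a column to a row minus the total cost of its other steps. Thus $y_w-y_{h_\alpha(w)}=p_\alpha(w)$ if all its arcs are tight.

When the set of live arcs has shrunk, we *repair* the walks in order of increasing length. A walk that is still live is kept. Otherwise we scan all original arcs at its starting node, which is $n$ arcs for a row and $m$ for a column. This suffices, because a first walk consists of one step followed by a first walk that is one step shorter.

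The *defect* of an original arc $(i,j)$ is

$$\min\{\,|c_{ij}+p_\alpha(i)-p_\alpha(j)| \;:\; h_\alpha(i)=h_\alpha(j)\,\}.$$

We assign the arc to a minimizing label. If no label qualifies, the defect is infinite and the label is arbitrary.

```
procedure Thin(G, state, B);
begin
delete from a copy of G all original arcs that are not live;
R := the remaining original arcs, except B of largest defect;
for all labels α do begin
  call a row heavy if it meets at least B/m arcs of R with label α;
  call a column heavy if it meets at least B/n such arcs;
  for all heavy rows i do add an arc (i, h_α(i)) of cost −p_α(i);
  for all heavy columns j do add an arc (h_α(j), j) of cost p_α(j);
  delete the arcs of R with label α whose two ends are heavy;
  end;
return the resulting network;
end;
```

At most $(2\Lambda+1)B$ original arcs survive, and at most $\Lambda N$ arcs are added. Added arcs are never deleted.

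Put $B_l:=2^lm$ and $D:=156\rho N^2$. The next procedure reports a list of vectors in $\mathbb R^J$ to its immediate caller.

```
procedure Search(l, G, state);
begin
report y|J;
if l = 0 then begin
  choose a spanning tree of J among the edges {j, h_α(j)};
  report a vector v with v_j − v_{h_α(j)} = p_α(j) on this tree;
  end
else do twice begin
  G' := Thin(G, state, B_{l−1});
  call Search(l−1, G', a copy of the state);
  v := a vector reported by this call with least δ_G(v);  report v;
  do ⌈log(9D)⌉ times begin
    (y, ε) := Refine(G, v);  v := y|J;  report v;
    end;
  repair the walks, scanning at most B_l arcs;
  end;
end;
```

A call ends, keeping its reports, as soon as an instruction cannot be carried out. This includes $\delta=0$ or $\delta=\infty$ in "Refine", and a repair that needs too many scans.

Let $l^*$ be the least $l$ with $B_l\ge4mn\,(1+2\Lambda(1+\ln m)^{2\rho})$. Then $B_{l^*}=mn\cdot m^{o(1)}$.

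```
algorithm RTP;
repeat
  draw the trials;  y := 0;  ε := N(1 + max{|c_e| : e in G_0});
  compute all first live walks;
  call Search(l*, G_0, state);
  if some reported v has δ_{G_0}(v) = 0 then begin
    y := the extension of v;  A := the set of its tight arcs;
    give the arcs of A independent uniform costs from {1, …, 8|A|};
    add a star of cost 8|A|N and apply Smallcost;
    if the resulting tight arcs of A form a spanning tree then
      x := the solution of the equations in (1.1) on this tree;
    end;
until x has been computed in this round and x ≥ 0;
set τ := 0 and return (x, y);
```

## 3. Complexity and correctness

**Theorem.** *For arbitrary real data, RTP finds optimal primal and dual solutions of TP, or shows that TP is infeasible, in expected time $(mn)^{1+o(1)}$. Its answer is always correct. For rational data, all intermediate numbers have polynomial size.*

The returned $y$ satisfies (1.2) by the definition of the extension, and $x$ is a feasible flow on its tight arcs. So the answer is correct. The main task is to show that a round succeeds with constant probability. In Lemmas 2–7 we assume that "Smallcost" makes no errors.

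Write $\|z\|:=\max_wz_w-\min_wz_w$. Then $|s_e(y)-s_e(y')|\le\|y-y'\|$ for every arc $e$.

**Lemma 2.** *If $y$ is $\delta$-optimal and $y'$ is $\delta'$-optimal in the same network, then $\|y-y'\|\le N(\delta+\delta')$.*

**Proof.** Otherwise the sorted entries of $y-y'$ have a gap larger than $\delta+\delta'$. Let $X$ be the set of nodes above the gap. Every arc leaving $X$ has $s_e(y)>\delta$, so $d(X)\ge0$. Every arc entering $X$ has $s_e(y')>\delta'$, so $d(X)\le0$. This contradicts (2.1). □

In particular, the optimal potential $y^*$ of $G_0$ is unique up to a constant. Put $s_e^*:=s_e(y^*)$ and $\operatorname{err}(v):=\|v-y^*|_J\|$.

Call a network $G$ of the recursion *$\eta$-faithful* if two conditions hold:

- Every arc of $G$ has $s_e^*\ge-\eta$.
- Every original arc $(i,j)$ with $s_{ij}^*=0$ either belongs to $G$ or is replaced in $G$ by a directed walk from $i$ to $j$ of added arcs with $s_e^*\le\eta$.

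Then $y^*$ is $\eta$-optimal in $G$. The network $G_0$ is $0$-faithful.

**Lemma 3.** *Let $G$ be $\eta$-faithful and let $\delta=\delta_G(v)$.*

(a) *We have $\delta\le\operatorname{err}(v)+3\eta$.*

(b) *If $\delta\le12N\eta$, then $\operatorname{err}(v)\le13N^2\eta$.*

(c) *Otherwise "Refine" returns $(y',\delta/4)$ with $\|y'-y^*\|\le\delta/4$ and $\delta_G(y'|_J)\le\delta/2$.*

**Proof.** At each row the least value of $s_e^*$ lies in $[-\eta,\eta]$. Hence the extension $y$ of $v$ satisfies $\|y-y^*\|\le\operatorname{err}(v)+2\eta$, which gives (a). Lemma 2 gives $\|y-y^*\|\le N(\delta+\eta)$, and (b) follows.

In case (c) we have $\eta<\sigma$. Put $z^*:=(y^*-y)/\sigma$, so that $\|z^*\|\le24N^2$. Consider the slacks of $z^*$ in the auxiliary network. Arcs of cost $25N^2$ have positive slack. An arc whose cost was not truncated has slack between $s_e^*/\sigma+1$ and $s_e^*/\sigma+2$. Thus all slacks are nonnegative, and there is no negative cycle.

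Arcs with $s_e^*\le\eta$ are not truncated, so $z^*$ is $3$-optimal. By Lemma 2, $\|y'-y^*\|=\sigma\|z-z^*\|\le3N\sigma=\delta/4$. The last assertion follows from (a). □

For $\theta\ge0$, let $E(\theta)$ be the set of original arcs with $s_e^*\le\theta$. These sets connect $V$ and do not depend on any random choice.

We measure progress by *items*, each of which has a height and a weight:

- Every original arc $e$ is an item of height $s_e^*$ and weight $1$.
- Every triple $(\alpha,w,W)$, where $W$ is the first $\alpha$-walk from $w$ in some $E(\theta)$, is an item. Its height is the largest $s_e^*$ on $W$. Its weight is $n$ if $w$ is a row and $m$ if $w$ is a column.

Let $\Omega(\theta,\theta')$ be the total weight of the items with height in $(\theta,\theta']$.

**Lemma 4.** *With probability at least $2/3$, both of the following hold.*

(i) *For every $\theta\ge0$ and every row $i$, there is a label under which the first walks in $E(\theta)$ from $i$ and from all its neighbours in $E(\theta)$ have the same end.*

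(ii) *The total weight of all items is less than $B_{l^*}$.*

**Proof.** Fix $\theta$ and $i$. Let $U_t(w)$ be the set of ends of the walks of length $t$ from $w$ in $E(\theta)$. Every neighbour $j$ of $i$ satisfies

$$U_{2r-1}(i)\subseteq U_{2r}(j)\subseteq U_{2r+1}(i)\subseteq J.$$

For some $r\le\rho$ we have $|U_{2r+1}(i)|\le n^{1/\rho}|U_{2r-1}(i)|$. In one trial, the $\pi_0$-first element of $U_{2r+1}(i)$ therefore lies in $U_{2r-1}(i)$ with probability at least $n^{-1/\rho}$. In that case it is the required common end. All trials fail with probability at most $N^{-5}$. There are $m$ rows and at most $mn$ different sets $E(\theta)$, so (i) fails with probability at most $N^{-2}$.

For (ii), fix $\alpha$ and $w$, and let $t$ be the length of the $\alpha$-walks from $w$. Define the height of a sequence $(w_0,\dots,w_u)$ as the least $\theta$ for which it extends to such a walk in $E(\theta)$.

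Suppose a walk is first in some $E(\theta)$. Then, for each $u<t$, its sequence $(w_0,\dots,w_u)$ is strictly lower than every sequence $(w_0,\dots,w_{u-1},w')$ with $\pi_u(w')<\pi_u(w_u)$. For fixed $w_0,\dots,w_{u-1}$, this condition depends only on $\pi_u$. The nodes $w_u$ that satisfy it are the record minima in a random ordering of at most $m$ numbers, so their expected number is at most $1+\ln m$.

The orderings are independent. Hence $(\alpha,w)$ contributes at most $(1+\ln m)^{t}$ items in expectation, and the expected total weight is at most $B_{l^*}/4$. By Markov's inequality, (ii) fails with probability at most $1/4$. □

From now on assume (i) and (ii). Call a state *correct* if $\|y-y^*\|\le\varepsilon$ and its walks are the first live ones. The initial state is correct. In a correct state,

$$E(\varepsilon)\subseteq\{\text{live arcs}\}\subseteq E(3\varepsilon). \tag{3.1}$$

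Given $\theta\le\varepsilon$, call $(\alpha,w)$ *steady* if the first $\alpha$-walk from $w$ in $E(3\varepsilon)$ lies in $E(\theta)$. By (3.1), this walk is then the stored one. It follows that

$$|\zeta_\alpha(w)|\le2\rho\theta,\qquad\text{where }\ \zeta_\alpha(w):=y^*_w-y^*_{h_\alpha(w)}-p_\alpha(w). \tag{3.2}$$

Each unsteady pair contributes an item to $\Omega(\theta,3\varepsilon)$.

**Lemma 5.** *Let the state be correct, let $0\le\theta\le\varepsilon$, and suppose $\Omega(\theta,3\varepsilon)<B$. If $G$ is $12\rho\theta$-faithful, then so is the network returned by "Thin".*

**Proof.** By the choice of the weights, fewer than $B$ live arcs either lie outside $E(\theta)$ or have an end that is unsteady for some label. Every other live arc has defect at most $\mu:=(4\rho+1)\theta$, by (3.2) and by property (i) for $E(3\varepsilon)$. Hence every arc $(i,j)\in R$ has a common hub under its label $\alpha$, and

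$$|s_{ij}^*-\zeta_\alpha(i)+\zeta_\alpha(j)|\le\mu. \tag{3.3}$$

Under $y^*$, the arc added for a heavy row $i$ has slack $\zeta_\alpha(i)$. The arc added for a heavy column $j$ has slack $-\zeta_\alpha(j)$.

Fewer than $B/m$ columns are unsteady for $\alpha$. A heavy row $i$ therefore has an arc of $R$ with label $\alpha$ leading to a steady column. Original arcs have $s_e^*\ge0$, so (3.2) and (3.3) give $\zeta_\alpha(i)\ge-\mu-2\rho\theta$. Likewise, fewer than $B/n$ rows are unsteady, so $-\zeta_\alpha(j)\ge-\mu-2\rho\theta$ for each heavy column $j$. This proves the first condition of faithfulness.

An original arc with $s_{ij}^*=0$ is live. It is thus deleted only when both arcs of its detour through the hub are added. By (3.3), their slacks sum to at most $\mu$. By the lower bounds just proved, each slack is at most $2\mu+2\rho\theta\le12\rho\theta$. Detours already present in $G$ are kept. □

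**Lemma 6.** *Let the state be correct, let $\theta\ge0$ satisfy $\Omega(\theta,3\varepsilon)<B_l$, and let $G$ be $12\rho\theta$-faithful. Then "Search" at level $l$ reports a vector of error at most $D\theta$. If $\theta\ge\varepsilon$, this holds for any $G$.*

**Proof.** For $\theta\ge\varepsilon$, the first report suffices. So let $\theta<\varepsilon$. We use induction on $l$.

For $l=0$ we have $\Omega(\theta,3\varepsilon)<m$, so all columns are steady for all labels. Since $E(3\varepsilon)$ connects $V$, property (i) shows that the edges $\{j,h_\alpha(j)\}$ connect $J$. By (3.2), the second report has error at most $2\rho n\theta\le D\theta$.

Now let $l>0$, and suppose that no report has error at most $D\theta$. Consider a pass that starts in a correct state whose precision satisfies $\varepsilon>\theta$ and $\Omega(\theta,3\varepsilon)<B_l$. Let $\theta'$ be the least number with

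$$\theta'\ge\theta\qquad\text{and}\qquad\Omega(\theta',3\varepsilon)<B_{l-1}.$$

This number exists and is at most $3\varepsilon$.

If $\theta'<\varepsilon$, Lemma 5 shows that $G'$ is $12\rho\theta'$-faithful. So in either case, by induction, the recursive call reports a vector of error at most $D\theta'$. By Lemma 3(a), the chosen $v$ has $\delta_G(v)\le2D\theta'$.

Every input of "Refine" has been reported, and $13N^2\cdot12\rho\theta=D\theta$. Case (b) of Lemma 3 is therefore excluded, and case (c) applies each time. The pass reaches a pair $(y',\varepsilon')$ with

$$\|y'-y^*\|\le\varepsilon'\le\theta'/9\le\varepsilon/3.$$

As $y'|_J$ is reported, we have $\varepsilon'>\theta$. Thus $\theta<3\varepsilon'<\theta'$, and the choice of $\theta'$ gives

$$\Omega(3\varepsilon',3\varepsilon)\ge B_{l-1}. \tag{3.4}$$

By (3.1), the new live arcs are among the old ones, and they include $E(\theta)$. Only unsteady pairs need repair, which takes at most $\Omega(\theta,3\varepsilon)<B_l$ scans. So the pass ends in a correct state that again satisfies our assumptions.

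Adding (3.4) over the two passes gives $\Omega(\theta,3\varepsilon)\ge2B_{l-1}=B_l$ for the initial $\varepsilon$. This is a contradiction. □

Applying Lemma 6 with $l=l^*$ and $\theta=0$ shows that RTP finds $y^*$ exactly. It remains to find the flow. The following count is a discrete version of an argument of Dadush and Hähnle [10].

**Lemma 7.** *With probability more than $0.65$, the arcs of $A$ that are tight in the optimum for the random costs form a spanning tree.*

**Proof.** The set $A$ carries a feasible flow. Its optimal potential $z$ has $\|z\|\le8|A|(N-1)$, so the star does not affect it.

Call a cost vector *bad* if its tight arcs contain an undirected cycle. For each bad vector, fix a spanning tree carrying an optimal flow, and add some $u\in\{1,\dots,8\}$ to all costs outside this tree. The optimal potential is unchanged. The tree is now exactly the set of tight arcs, and $u$ is the least positive slack. Hence the new vector determines both the bad vector and $u$.

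The probability of a bad vector is therefore at most $\frac18(1+1/|A|)^{|A|}<0.35$. □

**Proof of the Theorem.** Whatever the random choices, a network at level $l$ has at most $(2\Lambda+1)B_l+l^*\Lambda N=B_lm^{o(1)}$ arcs. A state has size $m^{1+o(1)}$, and a call reports $O(\log m)$ vectors.

Apart from its two recursive calls, "Search" makes $O(\log^2m)$ calls of "Smallcost" and takes time $B_lm^{o(1)}$. Each of the $O(\log m)$ levels thus takes time $B_{l^*}m^{o(1)}$, and a round takes time $(mn)^{1+o(1)}$.

A round calls "Smallcost" at most $n\,m^{o(1)}$ times, always with $M\ge N$. An error occurs with probability $o(1)$. By Lemmas 4, 6 and 7, the round succeeds with probability at least $1/3$.

Finally, each call of "Refine" multiplies a common denominator by $12N$ and increases magnitudes by at most a factor $N^{O(1)}$. There are polynomially many calls per round, so all numbers have polynomial size. □

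**Corollary.** *Minimum cost flow with $n$ nodes, $m\ge n$ arcs, real costs and demands, and finite real capacities can be solved in expected time $(mn)^{1+o(1)}$.*

**Proof.** We use the classical transformation. Each arc becomes a row whose supply is its capacity. This row is joined to the head of the arc at the cost of the arc, and to its tail at cost $0$. The demand of each node is raised by the total capacity of its outgoing arcs. Rows of zero supply and columns of zero demand are deleted, and a negative demand shows infeasibility. □

## 4. The procedure "Smallcost"

We now prove Lemma 1. As in [8], we use a barrier function and minimum-ratio cycles. As in [15], we merge the ends of arcs recognized as tight and consider only the largest remaining demands. The new step is a random update of a single weight. It lets us work without flow conservation and keep the same weights through all scales of the demands. Apart from $d$, $s_e$ and $\|\cdot\|$, the notation of this section is local.

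We need three known results. Let $H$ be a connected graph of bounded degree with $M$ edges. Each edge has an orientation, a length $\ell_e>0$ and a gradient $g_e$. The lengths and gradients are fixed-point numbers of $O(\log M)$ bits, and an *update* changes them on one edge. Walks may use edges in either direction, and $g(Z)$ is the signed sum of the gradients along a walk $Z$.

For some $\gamma=M^{o(1)}$, each of the following can be maintained deterministically during $S\le M^{O(1)}$ updates, in total time $\gamma(M+S)$.

**(A)** *Minimum-ratio cycles* [7]. Fix a threshold $q=M^{-o(1)}$. After each update, the structure either certifies that no cycle $Z$ has $g(Z)<-q\,\ell(Z)$, or returns a closed walk $Z$ of positive length with $g(Z)\le-(q/\gamma)\,\ell(Z)$. The walk is represented by $M^{o(1)}$ edges and paths of explicitly maintained forests.

**(B)** *A forest covering all distances.* The structure explicitly maintains a forest $F$ that contains at most $\gamma$ copies of each node of $H$. Each forest edge is a copy of an edge of $H$, or joins two copies of one node and has length $0$. Any two nodes have copies joined in $F$ by a path at most $\gamma$ times as long as their distance in $H$. This forest is the union, over all distance scales, of the dynamic sparse neighbourhood covers of [7], which rest on [14].

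The third result is static.

**(C)** A minimum cost flow problem with $p$ arcs and integer data of magnitude at most $K$ can be solved in integers, deterministically, in time $p^{1+o(1)}\log^{O(1)}(2K)$ [5].

We store the forests in standard dynamic trees [2, 16]. In polylogarithmic time these let us measure a path, mark its edges, or sample one of its edges by length. They also give the subforest spanned by $p$ specified nodes, with unspecified nodes of degree two suppressed, in time $p\log^{O(1)}M$.

**The procedure.** Delete all loops. Replace each node by a path of edges of cost $0$, so that the resulting graph $H$ has degree at most three, and place the demand on one node of the path. From now on $M$ is the number of edges of $H$.

The new edges are *free*. The arcs of the network are initially *bound*, and may become free later. A *class* is a connected component of the free edges.

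We may assume $\gamma\ge\log M$. Put

$$t:=\Big\lceil\sqrt{\log M/\log\gamma}\,\Big\rceil,\quad L:=\lceil M^{1/t}\rceil,\quad \kappa:=(3\gamma)^{t+1},\quad q:=\frac1{16\kappa},\quad Q:=M^2.$$

Let $\lambda$ and $\ell_0$ be the largest powers of two not exceeding $q/(4\gamma)$ and $1/(16MQ)$, respectively. Let $C$ be the least power of two with $C\ge2M(1+\max|c_e|)$, and put $U:=256MCQ$. The numbers $L$, $\kappa$ and $1/\lambda$ are $M^{o(1)}$.

Each arc of the network has a *weight* $\xi_e$, initially $1/C$. For a bound edge, $\ell_e$ is the least power of two with $\ell_e\ge1/\xi_e$, and $g_e$ is $c_e-1/\xi_e$ rounded to a multiple of $\lambda\ell_e$. For a free edge, $\ell_e:=\ell_0$ and $g_e:=c_e$.

We keep a scale $\Delta$ with $\Delta/2\le\sum_X|d(X)|\le\Delta$, where $X$ ranges over the classes. The sum never increases, and by (2.1) it is positive while two classes remain. When it falls below $\Delta/2$, it becomes the new $\Delta$.

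Define an integer vector $\tilde d$ by placing $Ud(X)/\Delta$, rounded towards zero, on one representative of each class $X$. Then correct one fixed node so that the entries sum to zero. A class has a nonzero rounded value for only $O(\log U)$ values of $\Delta$, and fewer than $2M$ classes ever exist. So $\tilde d$ undergoes $O(M\log M)$ changes of two entries each, and a heap finds them.

A *system* is a family of walks in $H$ with positive masses. Its *boundary* is the vector of net inflows. Its *cost* is the sum of mass times length over its walks. We maintain a system with boundary $\tilde d$, called the *plan*. Its maintenance and the procedure "Audit" are described below.

```
procedure Smallcost;  (one run)
begin
while there are two classes and fewer than M (log M)²/λ² steps were made
do begin
  if (A) returns a closed walk then W := this walk with mass 1
    else begin Audit; W := the plan end;
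  choose an occurrence of an edge e in W, with probability
    proportional to ℓ_e times the mass of its walk;
  if e is bound then begin
    ξ_e := max{1/C, ξ_e ± λ/ℓ_e};  (+ for a forward occurrence)
    if ξ_e ≥ Q then declare e free;
    end;
  update the data structures, the rounded demands and the plan;
  end;
return an integer potential that is tight on a spanning forest
  of the free edges and is zero at one node of each class;
end;
```

**The plan.** Let $T(r)$ be the least cost of a system with boundary $r$. This function is subadditive. By duality, it is the maximum of $r\cdot\phi$ subject to $|\phi_{e^-}-\phi_{e^+}|\le\ell_e$ for all edges $e$. Write $T:=T(\tilde d)$.

We *route* an integer vector $r$ with $p$ nonzero entries as follows. Take the compressed subforest of $F$ spanned by all copies of these $p$ nodes. Identify the copies of each such node, and apply (C) with the lengths as costs in both directions. In time $pM^{o(1)}$, this gives a system of edge-disjoint forest paths with integer masses, boundary $r$, and cost at most $\gamma T(r)$.

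The plan is divided into levels $0,\dots,t$, in the manner of [4]. Each level consists of edge-disjoint forest paths. Let $P_i$ be the cost of level $i$, and let $P_{>i}$ be the total cost of the higher levels. Let $r_i$ be $\tilde d$ minus the boundary of the higher levels. To *rebuild* level $i$, replace it by a routing of $r_i$ and empty all lower levels. Afterwards,

$$P_i\le\gamma T(r_i)\le\gamma(T+P_{>i}). \tag{4.1}$$

Initially we rebuild level $t$. A *change* is a modification of two entries of $\tilde d$, or the deletion or change in length of a forest edge. In the latter cases we discard the at most $t+1$ paths through that edge. After a step that caused changes, we rebuild the highest level $i$ such that the total count of changes has just reached or passed a multiple of $L^i$. We call these rebuilds *scheduled*.

"Audit" considers $i=t,\dots,0$ in turn. With probability $p_i:=\min\{1,\Gamma/L^i\}$, it routes $r_i$. If the result costs less than $P_i/2$, it rebuilds level $i$ with this result. The number $\Gamma=M^{o(1)}$ is fixed in the next proof.

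Call a step *wasteful* if it uses a plan of cost greater than $\kappa T$.

**Lemma 8.** *Stop a run at any stopping time, after $S$ steps. The expected work on the plan is $(M+\mathbb ES)M^{o(1)}$. The expected number of wasteful steps is at most $\frac\lambda2(M+\mathbb ES)$.*

**Proof.** The number $Y$ of changes is at most $(M+S)M^{o(1)}$. Level $i$ has at most $1+Y/L^i$ scheduled rebuilds, counting the initial one.

Rebuilding a level above $i$ makes $r_i$ zero, and each later change affects $O(t)$ of its entries. So $r_i$ has $O(tL^{i+1})$ nonzero entries whenever it is routed. For $i=t$ this bound is trivial. Scheduled rebuilds therefore take time $(M+Y)M^{o(1)}$, and an audit takes expected time $\Gamma M^{o(1)}$.

Call level $i$ *expensive* if $P_i>2\gamma(T+P_{>i})$. If no level is expensive, downward induction on $i$ shows that the plan costs at most $\kappa T$.

By (4.1), auditing an expensive level at least halves $P_i$ and leaves the level inexpensive. Audits of lower levels do not alter this. Hence a wasteful step requires a level with $p_i<1$ that was expensive when its coin was tossed.

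The number $P_i$ increases only at scheduled rebuilds of level $i$. It is a multiple of $\ell_0$, and (4.1) bounds it by $M^{O(1)}$. It can thus be halved from a positive value only $O(\log M)(1+Y/L^i)$ times. Each toss for an expensive level halves it with probability $p_i$. For $p_i<1$, the expected number of such tosses is therefore

$$O(\log M)\,(L^i+\mathbb EY)/\Gamma.$$

Summing over $i$ gives $(M+\mathbb ES)M^{o(1)}/\Gamma$, where the factor $M^{o(1)}$ does not depend on $\Gamma$. A suitable $\Gamma=M^{o(1)}$ gives the claim. □

**The weights.** Assume now that there is no negative cycle. Let $y^*$ be the optimal potential of the given network, extended so that it is constant on each of the new paths. It is unique up to a constant by Lemma 2, and we may take it to be integral. Put $s_e^*:=s_e(y^*)$.

By strong connectivity, $0\le s_e^*\le C$, and every dual feasible potential $y$ has $\|y\|\le C$. We follow the quantity

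$$\Phi:=\sum_e\,(s_e^*\xi_e-\ln\xi_e),$$

where the sum is over all arcs of the network.

**Lemma 9.** *Suppose $s_e^*=0$ on all free edges. Given the system $W$, the expected change of $\Phi$ is at most $\lambda$ in a wasteful step, and at most $-2\lambda^2$ in any other step.*

**Proof.** Raising a weight to $1/C$ does not increase $\Phi$, because $s_e^*\le C$. Also, $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. Allowing for the rounding of $g_e$, the choice of an edge $e$ changes $\Phi$ by at most

$$\pm\frac{\lambda}{\ell_e}\,(g_e+y^*_{e^-}-y^*_{e^+})+2\lambda^2.$$

This also holds for a free edge, where the bracket vanishes.

Let $W$ have cost $P$ and boundary $r$, and let $g(W)$ be the sum of mass times gradient over its walks. Averaging gives

$$\mathbb E[\text{change of }\Phi]\le\frac\lambda P\,\big(g(W)-r\cdot y^*\big)+2\lambda^2. \tag{4.2}$$

For a closed walk from (A), the right side is at most $-\lambda q/\gamma+2\lambda^2\le-2\lambda^2$.

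Otherwise, the edge costs $\pm g_e+q\ell_e$ admit no negative cycle. So there is a potential $y$ with

$$|g_e+y_{e^-}-y_{e^+}|\le q\ell_e\quad\text{for all }e.$$

Consequently $g(W)\le\tilde d\cdot y+qP$. We claim that

$$\tilde d\cdot(y-y^*)\le-T/8. \tag{4.3}$$

Choose $\phi$ attaining the maximum in the dual description of $T$, and put $y':=y+\phi/4$. On a bound edge,

$$s_e(y')\ge1/\xi_e-(\lambda+q+\tfrac14)\ell_e\ge\ell_e/8\ge1/(8Q).$$

On a free edge, $|s_e(y')|\le\ell_0$.

Let $y''$ agree with $y'$ at the representatives, with $y''-y^*$ constant on each class. Its entries differ from those of $y'$ by at most $M\ell_0\le1/(16Q)$. So $y''$ is dual feasible, and it is tight on all free edges. It follows that $d\cdot(y''-y^*)\le0$ and $\|y'-y^*\|\le3C$.

The rounding errors in $\tilde d$ sum to zero and have total absolute value at most $2M$. Hence $\tilde d\cdot(y'-y^*)\le3MC$, that is,

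$$\tilde d\cdot(y-y^*)\le3MC-T/4.$$

Any system with boundary $\tilde d$ sends mass at least $\frac12\sum_X|\tilde d(X)|\ge U/8$ over bound edges. Thus $T\ge U/(8Q)=32MC$, and (4.3) follows.

Now (4.2) is at most $\lambda(q-T/(8P))+2\lambda^2\le\lambda$. If $P\le\kappa T$, it is at most $-\lambda q+2\lambda^2\le-2\lambda^2$. □

**Proof of Lemma 1.** Follow a run until it ends or makes a *mistake*, meaning that it frees an edge with $s_e^*>0$. Let $S$ be the number of steps, and let $\Phi_0$ and $\Phi_S$ be the initial and final values of $\Phi$. Lemmas 8 and 9 give

$$\mathbb E\Phi_S-\Phi_0\le-2\lambda^2\,\mathbb ES+(\lambda+2\lambda^2)\tfrac\lambda2\,(M+\mathbb ES)\le M-\lambda^2\,\mathbb ES.$$

We have $\Phi_0\le M(1+\ln C)$. All weights stay below $2Q$, so $\Phi_S\ge-M\ln(2Q)$. After a mistake this lower bound increases by $Q$, because $s_e^*\ge1$ for the freed edge. Therefore

$$\lambda^2\,\mathbb ES+Q\cdot\Pr[\text{mistake}]=O(M\log M).$$

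With probability $1-o(1)$, the run neither makes a mistake nor reaches its step limit. The free edges then connect $H$ and are tight for $y^*$, so the run returns $y^*$ up to a constant.

Its expected time is $M^{1+o(1)}$. We stop it at a large constant multiple of this bound and return $0$ if it is unfinished. The success probability remains at least $3/4$, and the time bound now holds for every input. Finally, we make $O(\log M)$ independent runs, normalize their answers at a fixed node, and return the most frequent answer. □

**Remark.** The Theorem also covers the problem in the closing remark of [13], where columns may have supplies and may be joined by uncapacitated arcs, provided there is no negative cycle. Let $K$ exceed the total supply. For each column $j$, add a row $j'$ of supply $K$ and an arc $(j',j)$ of cost $0$. Raise the demand of $j$ by $K$, and let the arcs that left $j$ start at $j'$. The result is a transportation problem with $m+n$ rows and $n$ columns, whose optimal solutions give optimal solutions of the original problem.
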